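# Regression-based guided learning of Poisson DAGs can fail on open sets of faithful parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Chiogna, Risso and Banzato learn a log-linear Poisson Directed Acyclic Graph (DAG) from a known topological ordering, by regressing each variable on subsets of its predecessors. Their algorithms use Wald tests (Or-PPGM) or a greedy BIC search (PKBIC). We show that each of them fails on a set of parameters of positive measure, with the number of variables fixed. On a four-node graph, we construct an open set of faithful parameters on which the Wald and likelihood ratio statistics of a true edge tend to zero faster than every power of the sample size. On further open sets, with five nodes, Or-PPGM is consistent under one valid ordering and inconsistent under another, and PKBIC misses two parents. The weights can be arbitrarily small, but every example has two consecutive positive edges. In the absence of such a pair, PKBIC is consistent for every parameter. For regressions without intercept, four nodes is the minimum at which Or-PPGM can fail on a set of positive measure.

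## 1 Introduction

Poisson DAG models are attractive for count data because they admit interactions of both signs, whereas the undirected Poisson model exists only for non-positive interactions (Yang et al., 2015). When a topological ordering is available, Nguyen et al. (2022) propose to learn the graph with Or-PPGM, a version of the PC algorithm (Spirtes et al., 1993; Kalisch and Bühlmann, 2007) based on Poisson regressions. They prove consistency under every valid ordering, given tail conditions and the hypothesis that each regression is correctly specified. They also introduce PKBIC, a forward–backward search, and deduce its consistency from faithfulness through the argument of Chickering (2002).

A regression that omits a parent is misspecified, so it is natural to ask how much of this theory holds for the model itself. The usual expectation is that only a null set of parameters must be excluded, because a true edge should be lost only through an exact cancellation. Unfaithful parameters form a null set in Gaussian and discrete networks (Spirtes et al., 1993; Meek, 1995). Boeken et al. (2024) extend this to regular conditional exponential families, and show that PC is consistent on an open dense set when it is equipped with a suitable test. Violations of strong faithfulness do have positive measure (Uhler et al., 2013), but they do not prevent consistency at a fixed parameter. Other guarantees for Poisson DAGs assume logarithmically bounded samples (Park and Park, 2019) or exponential tails (Deng et al., 2026).

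In this work, we show that the expectation is false. Two consecutive positive edges produce a variable with infinite mean. Its coefficient in a regression cannot be appreciably positive, since the fitted mean at the largest observation would explode. If omitted variables bias that coefficient upwards, the estimate therefore stops at zero. A reversal of sign, which occurs on an open set of parameters, is turned into an exact cancellation.

The boundary effect involved is the classical lack of steepness of an exponential family (Barndorff-Nielsen, 1978), here at the pseudo-true value of White (1982). The closest result we know is by Pia and Vanhatalo (2026), who show that one covariate value sent to infinity can collapse the posterior of a mixed Poisson regression coefficient onto zero. In our examples the extreme values come from the model itself. The effect differs from that of Hauck and Donner (1977), as the likelihood ratio test fails too. To our knowledge, inconsistency on an open set of faithful parameters has not been shown before for these algorithms.

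Section 2 fixes the model and Section 3 describes the algorithms. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 Background on Poisson DAG models

Let $G$ be a DAG on $\{1,\dots,p\}$ with a given topological ordering. Write $pa(s)$ and $pre(s)$ for the parents and the predecessors of node $s$. The model is

$$X_s\mid \mathbf X_{pre(s)}\sim \mathrm{Pois}\Big(\exp\sum_{t\in pa(s)}\theta_{st}X_t\Big),$$

with one non-zero weight per edge. An edge is *positive* if its weight is. The parameter $\theta$ is *faithful* if every conditional independence of $\mathbb P_\theta$ is a d-separation in $G$. We observe $n$ independent copies of $\mathbf X$, with $p$ and $\theta$ fixed. We write w.h.p. for "with probability tending to one", and call an algorithm *consistent* at $\theta$ if it returns $G$ w.h.p.

Every vector of counts has positive probability. With $e_t$ the $t$-th unit vector,

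$$e^{\theta_{st}}=\frac{\mathbb P(X_s=1,\ \mathbf X_{pre(s)}=e_t)}{\mathbb P(X_s=0,\ \mathbf X_{pre(s)}=e_t)}. \tag{1}$$

Estimating the two cells by their frequencies, and thresholding the log-ratio at $n^{-1/4}$, is consistent at every $\theta$. The failures below are thus due to the algorithms and not to a lack of information.

## 3 The Or-PPGM and PKBIC algorithms

Fix a response $Y=X_s$ and a set $K\subseteq pre(s)$. The vector of regressors is $\mathbf V=\mathbf X_K$, as in Nguyen et al. (2022), or $\mathbf V=(1,\mathbf X_K)$ if an intercept is fitted. **Unless stated otherwise, every result holds for both choices.** Put

$$\ell(\beta)=\sum_{i=1}^n\big(y_i\,\beta\cdot v_i-e^{\beta\cdot v_i}\big),\qquad J(\beta)=\sum_{i=1}^n e^{\beta\cdot v_i}v_iv_i^{\top}.$$

Let $\hat\beta$ be the maximizer of $\ell$ and $\hat\ell_K$ the maximum. For $t\in K$, the Wald statistic and the log-likelihood gain are

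$$Z_{st|K}=\frac{\hat\beta_t}{\sqrt{[J(\hat\beta)^{-1}]_{tt}}},\qquad D_{st|K}=\hat\ell_K-\hat\ell_{K\setminus\{t\}}.$$

The *restricted fit* is the regression on $K\setminus\{t\}$, with regressors $\mathbf U$ and fitted means $\tilde\mu_i$. The score of the test is $g=\sum_i x_{it}(y_i-\tilde\mu_i)$.

*Or-PPGM* starts from all edges compatible with the ordering and runs through levels $l=0,\dots,m$. At the start of a level it records the current parents $K_s$ of each node. It then deletes $t\to s$ if $|Z_{st|S\cup\{t\}}|\le z_n$ for some $S\subseteq K_s\setminus\{t\}$ of size $l$. For $m$ large enough, it returns $G$ whenever the following two conditions hold:

- every test of a true edge rejects;
- for every non-parent $t\in pre(s)$, the test with $K=pa(s)\cup\{t\}$ accepts.

It suffices that $m\ge|pa(s)|$ for each $s$ with a non-parent predecessor.

*PKBIC* treats each node separately, starting from the empty set. It adds the predecessor with the largest gain as long as that gain exceeds $\frac12\log n$. It then removes variables one at a time as long as this improves the BIC.

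## 4 Statistical limits

### 4.1 Assumptions

Following Nguyen et al. (2022), we take $z_n=n^q$ with $0<q<1/2$. We take $m\ge2$, except in Theorem 4. The statements that Or-PPGM deletes a true edge use only that $z_n$ is bounded away from zero and is $o(\sqrt n)$. They therefore cover any fixed significance level.

We impose neither the correct specification of all regressions nor the tail conditions of that paper, so our examples do not contradict its Theorem 1. Both hypotheses are restrictive. The first, applied to $K=\emptyset$, excludes every edge, because a non-degenerate Poisson mixture is not Poisson.

The tail condition, their Assumption 3, gives every variable a finite exponential moment and so excludes every positive edge. To see this, let $s$ be the first node with an incoming positive edge, say $t\to s$. Earlier nodes have rates at most one, so $\mathbb P(\mathbf X_{pre(s)}=ke_t)\ge c^{k}e^{-p}/k!$ for some $c>0$. For every $\varepsilon>0$,

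$$\mathbb E e^{\varepsilon X_s}\ge \sup_k\frac{c^ke^{-p}}{k!}\exp\{(e^\varepsilon-1)e^{\theta_{st}k}\}=\infty .$$

### 4.2 Inconsistency of the Or-PPGM algorithm

Call $X_t$ *explosive* if $\max_i x_{it}>n^A$ w.h.p. for every $A$. All our examples rest on the following criterion.

**Proposition 1.** *Suppose that $\mathbb EY^2$, $\mathbb E[Y|\mathbf V|]$ and $\mathbb E|\mathbf U|$ are finite and that $X_t$ is explosive. Let $\beta^\circ$ be the limit of the restricted fit. Assume that $\mathbb E[X_t\sup_{|\beta-\beta^\circ|\le\varepsilon}e^{\beta\cdot\mathbf U}]<\infty$ for some $\varepsilon>0$, and that*

$$\delta:=\mathbb E\big[X_t\,(Y-e^{\beta^\circ\cdot \mathbf U})\big]>0 .$$

*Then $n^A(|Z_{st|K}|+D_{st|K})\to0$ in probability for every $A$.*

**Proof.** See Appendix B.

Thus the p-value tends to one, although $X_t$ is correlated with the residuals. The criterion is met on the graph

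$$G_1:\qquad 1\to2\to3\to4,\qquad 1\to4 .$$

**Theorem 1.** *For $a>0$ and $\gamma<0$ there is a number $b_0=b_0(a,\gamma)>0$, tending to zero as $\gamma\to0$, with the following property. Let $b>0$ and $b\ne b_0$. Every $\theta$ with $\theta_{43}<0$ that is close enough to*

$$(\theta_{21},\theta_{32},\theta_{41},\theta_{43})=(a,b,\gamma,0)$$

*is faithful to $G_1$, and:*

*(i) if $b<b_0$, then $Z_{43|\{2,3\}}$ and $D_{43|\{2,3\}}$ are $o_p(n^{-A})$ for every $A$, and Or-PPGM deletes the edge $3\to4$ w.h.p.;*

*(ii) if $b>b_0$, then Or-PPGM is consistent.*

**Proof.** See Appendices A and C.

The outcome can also depend on which valid ordering is supplied. Let $G_2$ be $G_1$ with a fifth node and the edge $1\to5$.

**Theorem 2.** *Let $a'>a>0$, $\gamma<0$ and $b>b_0(a,\gamma)$. Every $\theta$ with $\theta_{43}<0$ that is close enough to*

$$(\theta_{21},\theta_{32},\theta_{41},\theta_{43},\theta_{51})=(a,b,\gamma,0,a')$$

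*is faithful to $G_2$. Under the ordering $(1,2,3,4,5)$, Or-PPGM is consistent. Under the ordering $(1,2,3,5,4)$, it deletes $3\to4$ w.h.p.*

**Proof.** See Appendices A and D.

Or-PPGM already freezes its adjacency sets at each level, as recommended by Colombo and Maathuis (2014). The dependence on the ordering in Theorem 2 persists in spite of this.

In both theorems a single weak edge is lost. Neither feature is essential, as the next statement shows. It makes no claim about faithfulness.

**Proposition 2.** *(a) For every $\gamma<0$, the complete DAG on four nodes has an open set of parameters, containing a point with $\theta_{43}=\gamma$, on which Or-PPGM deletes $3\to4$ w.h.p.*

*(b) For every even $p\ge4$, some DAG on $p$ nodes has a non-empty open set of parameters on which Or-PPGM retains a fraction less than $4/p$ of the true edges w.h.p.*

**Proof.** See Appendix C.

### 4.3 Inconsistency of the PKBIC algorithm

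A forward search can return to a variable after adjusting for others, so it must be blocked at every step. Let $G_3$ have the edges $1\to2$, $2\to3$, $2\to4$, $2\to5$, $3\to5$ and $4\to5$.

**Theorem 3.** *For every $M>0$ there is a non-empty open subset of $(-M,M)^6$, consisting of parameters faithful to $G_3$, on which PKBIC w.h.p. adds neither $3\to5$ nor $4\to5$. On this set Or-PPGM deletes both edges w.h.p.*

**Proof.** See Appendices A and E.

The consistency of PKBIC asserted in Section B of the supplement to Nguyen et al. (2022) therefore needs a hypothesis beyond faithfulness.

### 4.4 Consistency under lighter tails

The last result shows that the ingredients of the examples are needed.

**Theorem 4.** *(a) Suppose that no directed path contains two consecutive positive edges. Then PKBIC is consistent. Moreover, if a test has $|g|\ge cn$ w.h.p. for some $c>0$, then $|Z_{st|K}|\ge n^{1/2-\varepsilon}$ w.h.p. for every $\varepsilon>0$.*

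*(b) Let $m=p-2$. On any DAG, Or-PPGM is consistent for almost every $\theta$ with all weights negative. If $p\le3$ and no intercept is fitted, it is consistent for almost every $\theta$.*

**Proof.** See Appendix F.

## 5 Conclusions and remarks

For non-positive interactions, Or-PPGM tolerates misspecified regressions at the cost of a null set. With two consecutive positive edges this is no longer true, and small weights are no remedy. Indeed, the open sets of Theorems 1–3 can be placed in any neighbourhood of the origin. On $G_1$, $G_2$ and $G_3$, weights drawn uniformly from $[-0.5,0.5]$, as in the simulations of Nguyen et al. (2022), fall in these sets with positive probability. We have not estimated that probability, nor the sample size at which the failure becomes visible.

For PKBIC, Theorems 3 and 4 show that isolated positive edges are always harmless and that consecutive ones need not be. For Or-PPGM, Theorem 4(a) rules out our mechanism when positive edges are isolated. We have not proved almost-everywhere consistency throughout that class. Tests based on sandwich variances or on transformed regressors are also outside our results.

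## Appendix

We use one continuity principle repeatedly. By Scheffé's lemma, $\mathbb P_\theta$ is continuous in total variation, also at points where some weights vanish. By truncation to a finite set of counts, we obtain:

**(C)** If $f(\theta,x)$ is continuous in $\theta$ and $\mathbb E_\theta f(\theta,\mathbf X)^2$ is locally bounded, then $\mathbb E_\theta f(\theta,\mathbf X)$ is continuous in $\theta$.

### A Faithfulness

It suffices to show that two d-connected nodes $i,j$ are dependent given $\mathbf X_S$. Call a positive kernel *regular* if all its ordered $2\times2$ minors have the same strict sign. The kernels $e^{\theta xy}$ and $\exp(-e^{u+\theta x+\theta'y})$ are regular for $\theta,\theta'\neq0$.

Regularity is preserved under multiplication by positive functions of one variable. By the Cauchy–Binet formula it is also preserved under composition (Karlin, 1968). Hence, if a distribution factorizes over a forest with regular edge factors, two nodes in the same component are dependent.

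Let $G_0$ be the tree obtained from $G_2$ by setting $\theta_{43}=0$, or from $G_3$ by setting $\theta_{53}=\theta_{54}=0$. At such a base point, $i$ and $j$ are dependent given $\mathbf X_S$ whenever they are connected in $G_0-S$. Dependence is an open condition, so this remains true near the base point. Only the pairs separated by $S$ in $G_0$ are left, and we now take all weights non-zero.

*The graph $G_2$.* Here $S$ contains $1$ or $2$.

If $1\in S$, the conditional law factorizes over the forest $2-3-4$, with $5$ isolated. Connection in what remains of this forest coincides with d-connection.

If $1\notin S$ and $2\in S$, the pair is $\{3,j\}$ with $j\in\{1,4,5\}$.

- If $4\in S$, then given $X_2$ and $X_4=0$ the law factorizes over $3-1-5$ with regular factors.
- If $4\notin S$, only $j=4$ is d-connected to $3$. Then $\mathbb E[X_4\mid X_3,\mathbf X_S]=e^{\theta_{43}X_3}\,\mathbb E[e^{\theta_{41}X_1}\mid\mathbf X_S]$ depends on $X_3$.

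Marginalizing node $5$ gives the result for $G_1$.

*The graph $G_3$.* Here $2\in S$. The d-connected pairs are $\{3,5\}$, $\{4,5\}$ and, if $5\in S$, the pair $\{3,4\}$. For $j=3,4$, the mean $\mathbb E[X_5\mid X_j,\mathbf X_S]$ equals $e^{\theta_{5j}X_j}$ times a positive finite function of $\mathbf X_S$. Given $X_2$ and $X_5=0$, the pair $(X_3,X_4)$ has a regular kernel. ∎

### B Auxiliary results and proof of Proposition 1

Write $\mu=\mathbb E[Y\mid\mathbf X_{pre(s)}]$, and put

$$Q(\beta)=\mathbb E[Y\beta\cdot\mathbf V-e^{\beta\cdot\mathbf V}],\qquad \Delta(\beta)=\mathbb E\,\mathrm{KL}(\mu,e^{\beta\cdot\mathbf V}),$$

where $\mathrm{KL}(\mu,\nu)=\mu\log(\mu/\nu)-\mu+\nu$. The values of $\mathbf V$ at $\mathbf X_K=0$ and at $\mathbf X_K=e_j$, $j\in K$, will be called *basic*. They span the space of regressors.

**Lemma B1.** *Suppose that (i) $\mathbb EY^2$ and $\mathbb E[Y|\mathbf V|]$ are finite, or (ii) $pa(s)\subseteq K$. Then $\hat\beta$ converges almost surely to a limit $\beta^*$. In case (i), $\beta^*$ is the unique maximizer of $Q$ and $\hat\ell_K/n\to Q(\beta^*)$. In case (ii), it is the true coefficient vector. In both cases $J(\hat\beta)\succeq cnI$ w.h.p. for some $c>0$. Consequently, $\beta_t^*\ne0$ implies $|Z_{st|K}|\ge c'\sqrt n$ w.h.p. for some $c'>0$.*

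**Proof.** In case (i), the summands of $\ell$ are at most $Y^2$. The function $Q$ is upper semicontinuous, and strictly concave where finite. The contribution of the basic values makes it tend to $-\infty$ as $|\beta|\to\infty$. So it has a unique maximizer.

In case (ii), subtract the summand at the true coefficients. The difference is at most $(Y-\mu)^2/\mu$, which has mean one. Its expectation is $-\Delta(\beta)$, which then plays the role of $Q$.

We use the one-sided uniform law of large numbers (Ferguson, 1996, Theorem 16(b)). For continuous summands bounded above by an integrable variable, it states that the limit superior of the supremum of the averages over a compact set is at most the supremum of their expectations. Applied to a small sphere around $\beta^*$, together with concavity, it gives $\hat\beta\to\beta^*$. Applied to the ball, it gives the limit of $\hat\ell_K/n$.

Finally, each basic value occurs with positive frequency and $\hat\beta$ is bounded. This yields the bound on $J$. ∎

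Three further facts hold in case (i).

**(F1)** Any solution of $\mathbb E[\mathbf V(Y-e^{\beta\cdot\mathbf V})]=0$ equals $\beta^*$, by concavity.

**(F2)** For $j\in K$ we have $\mathbb E[X_je^{\beta^*\cdot\mathbf V}]\le\mathbb E[X_jY]$. This follows from $Q(\beta^*-\varepsilon e_j)\le Q(\beta^*)$ by monotone convergence as $\varepsilon\downarrow0$.

**(F3)** The sum $Q+\Delta$ is a finite constant that does not depend on $K$. If $t\in pa(s)$, and $t\notin K$ or $\beta_t=0$, then

$$\Delta(\beta)\ge\kappa_t:=\tfrac12\min\{\mathbb P(\mathbf X_{pre(s)}=0),\ \mathbb P(\mathbf X_{pre(s)}=e_t)\}\,(1-e^{\theta_{st}/2})^2>0.$$

Indeed, the fitted mean is the same in these two cells, the true means are $1$ and $e^{\theta_{st}}$, and $\mathrm{KL}(\mu,\nu)\ge(\sqrt\mu-\sqrt\nu)^2$. Note that $\kappa_t$ is continuous in $\theta$.

**Lemma B2.** *Let $pa(s)\subseteq K\setminus\{t\}$. Suppose that $\mathbb E|\mathbf V|^2<\infty$, or that $\mathbb E\sup_{|\beta-\beta^*|\le\varepsilon}|\mathbf V|^2e^{\beta\cdot\mathbf V}<\infty$ for some $\varepsilon>0$. Then $Z_{st|K}$ and $D_{st|K}$ are $O_p(1)$.*

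**Proof.** Let $J_0=J(\beta^*)$, so that $J_0\succeq cnI$ w.h.p. Given the predecessors, $\nabla\ell(\beta^*)$ has mean zero and covariance $J_0$. Hence $J_0^{-1/2}\nabla\ell(\beta^*)=O_p(1)$.

For fixed $R$, we have $J(\beta^*+u)=(1+o_p(1))J_0$ as quadratic forms, uniformly on $u^\top J_0u\le R^2$. Under the first condition, this follows from $\max_i|v_i|=o_p(\sqrt n)$. Under the second, it follows from the uniform law of large numbers.

A Taylor expansion and concavity now show that $(\hat\beta-\beta^*)^\top J(\hat\beta)(\hat\beta-\beta^*)$ and $\ell(\hat\beta)-\ell(\beta^*)$ are $O_p(1)$. Since $\beta^*_t=0$, these quantities bound $Z_{st|K}^2$ and $D_{st|K}$. ∎

For a given test, abbreviate $Z=Z_{st|K}$, $D=D_{st|K}$ and $x_i=x_{it}$. Put $x_*=\max_ix_i$, $T=\sum_ix_iy_i$ and $\hat\beta=(\hat\beta_U,\hat\tau)$, and let $\hat\mu_i$ be the fitted means. W.h.p. each basic value is observed with a positive response, so that all maximizers exist. The next lemma is deterministic on that event.

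**Lemma B3.** *(a) We have $\sum_ix_i\hat\mu_i=T$ and $Z^2\le\hat\tau^2\sum_ix_i^2\hat\mu_i\le\hat\tau^2x_*T$. Moreover,*

$$|\hat\tau|\ge\frac{|g|}{x_*(T+|g|)},\qquad D\ge\frac{g^2}{2x_*(T+|g|)} .$$

*(b) If $g>0$ and $L=\log T+\max_i|\hat\beta_U\cdot u_i|$, then*

$$0<\hat\tau\le L/x_*,\qquad Z^2\le L^2T/x_*,\qquad D\le LT/x_* .$$

**Proof.** Let $\varphi(\tau)$ be the profile log-likelihood for the coefficient of $X_t$, with fitted means $\mu_i(\tau)$. It is strictly concave. Its derivative is $\varphi'(\tau)=T-\sum_ix_i\mu_i(\tau)$, so $\varphi'(0)=g$ and $\varphi'(\hat\tau)=0$. Also

$$-\varphi''(\tau)=1/[J^{-1}]_{tt}\le\sum_ix_i^2\mu_i(\tau)\le x_*\{T-\varphi'(\tau)\}.$$

Evaluation at $\hat\tau$ gives the bound on $Z^2$. Between $0$ and $\hat\tau$ we have $|\varphi'|\le|g|$, and integration gives the two lower bounds.

If $g>0$, then $\hat\tau>0$. At an observation with $x_i=x_*$ we have $\hat\mu_i\le T/x_*\le T$, whence $\hat\tau x_*\le L$. The bound on $Z^2$ follows from (a), and concavity gives $D\le\hat\tau g\le\hat\tau T$. ∎

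**Proof of Proposition 1.** By Lemma B1, the restricted fit converges to $\beta^\circ$ and the full fit is bounded. The uniform law of large numbers gives $g/n\to\delta>0$. Both $T$ and $L$ are $O_p(n)$. Since $x_*$ exceeds every power of $n$ w.h.p., Lemma B3(b) gives the result. ∎

**Lemma B4.** *Let $X_1\sim\mathrm{Pois}(1)$, let $X_2$ have rate $e^{aX_1}$, and let $X_3$ have rate at least $e^{bX_2}$, with $a,b>0$. For $0<r<1$, put $k(r)=\lceil r\log n/\log\log n\rceil$ and $h(r)=e^{ak(r)}$.*

*(a) An observation satisfies $X_3\ge\frac12e^{bh(r)/2}$ with probability at least $n^{-r+o(1)}$. In particular, $X_3$ is explosive.*

*(b) If the rate of $X_3$ equals $e^{bX_2}$, then w.h.p. every observation with $X_1<k(r)$ has $X_3\le2e^{2bh(r)}$.*

**Proof.** We have $\mathbb P(X_1\ge k(r))=n^{-r+o(1)}$ and $h(r)/\log n\to\infty$. By the Paley–Zygmund inequality, a Poisson variable with mean $\lambda\ge1$ is at least $\lambda/2$ with probability at least $1/8$. Two applications give (a).

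By Chernoff's bound, a Poisson variable with mean at most $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$. Two applications and a union bound give (b). ∎

### C Proofs of Theorem 1 and Proposition 2

Let $Y=X_4$. For $\theta_{41},\theta_{43}<0$ we have $\mu\le1$ and $\mathbb E[X_3Y]\le1/|\theta_{43}|$. All moments of $X_1$ and $X_2$ are finite and locally bounded in $\theta$. Thus Lemma B1(i) applies to every regression of $Y$.

**Step 1: the threshold.** For the regression of $Y$ on $X_2$ alone, the score equation for the slope is $H(\beta)=\rho$, where

$$H(\beta)=\mathbb E[X_2e^{\beta X_2}],\quad \rho=\mathbb E[X_2Y]\qquad\text{without intercept},$$

$$H(\beta)=\frac{\mathbb E[X_2e^{\beta X_2}]}{\mathbb E e^{\beta X_2}},\quad \rho=\frac{\mathbb E[X_2Y]}{\mathbb EY}\qquad\text{with intercept}.$$

On $(-\infty,0]$, the function $H$ increases strictly and continuously from $0$ to $\mathbb EX_2$. At the base point,

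$$\mathrm{Cov}(X_2,Y)=\mathrm{Cov}(e^{aX_1},e^{\gamma X_1})<0\quad\text{and}\quad\mathbb EY<1,$$

so $0<\rho<\mathbb EX_2$. By (F1), the limiting slope $\beta_2^\circ$ is negative. Define $b_0=-\beta^\circ_2$ at the base point. This number does not depend on $b$, and it tends to zero with $\gamma$ because $\rho\to\mathbb EX_2$. By (C), $\beta^\circ$ is continuous in $\theta$ near the base point, on $\theta_{43}\le0$.

**Step 2: a divergent moment.** At the base point,

$$\mathbb E[X_3Y]=\mathbb E\exp\{\gamma X_1+(e^b-1)e^{aX_1}\}=\infty .$$

By Fatou's lemma,

$$\mathbb E_\theta[X_3Y]\to\infty\quad\text{as $\theta$ tends to the base point}. \tag{2}$$

**Step 3: the case $b<b_0$.** Near the base point, $\theta_{32}+\beta_2^\circ$ is negative and bounded away from zero. Since $\mathbb E[X_3\mid X_2]=e^{\theta_{32}X_2}$, the quantity $\mathbb E[X_3\sup_{|\beta-\beta^\circ|\le\varepsilon}e^{\beta\cdot\mathbf U}]$ is uniformly bounded there for small $\varepsilon$. By (2), $\delta>0$ on a smaller neighbourhood. Lemma B4 and Proposition 1 give the claim about $Z$ and $D$.

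By Lemma B1, the edge $2\to4$ survives level $0$ w.h.p. Hence $3\to4$, unless it is already deleted, is tested given $X_2$ at level $1$ and deleted.

**Step 4: the case $b>b_0$.** We check the two conditions of Section 3. Tests of true edges with $K\supseteq pa(s)$ reject by Lemma B1(ii). Four tests of true edges remain, all with $s=4$. For each we show that $\beta_t^*\ne0$.

- *$t=3$, $K=\{3\}$.* If $\beta^*_3=0$, then (F2) contradicts $\mathbb EX_3=\infty$.
- *$t=3$, $K=\{2,3\}$.* If $\beta_3^*=0$, the other coordinates of $\beta^*$ equal $\beta^\circ$. Now $\theta_{32}+\beta^\circ_2>0$, and $X_2$ has no exponential moment. Thus $\mathbb E[X_3e^{\beta^\circ\cdot\mathbf U}]=\infty$, again contradicting (F2).
- *$t=1$, $K=\{1\}$ or $\{1,2\}$.* The fitted mean $e^{\theta_{41}X_1}$ has $\Delta=\mathbb E[e^{\theta_{41}X_1}\psi(\theta_{43}X_3)]$, where $\psi(u)=ue^u-e^u+1\in[0,1]$ for $u\le0$. By (C), this tends to zero at the base point, while $\kappa_1$ does not. So $\beta_1^*\ne0$ by (F3).

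The test of $1\to3$ given $X_2$ accepts w.h.p. by the first condition of Lemma B2. The test of $2\to4$ given $(X_1,X_3)$ accepts w.h.p. by the second. To verify that condition, note that for small $\varepsilon$ there are $C,c>0$ such that the supremum is at most $C\exp(CX_1+CX_2-cX_3)$. Its expectation given $(X_1,X_2)$ is

$$C\exp\{CX_1+CX_2-(1-e^{-c})e^{\theta_{32}X_2}\}\le C'e^{CX_1},$$

which is integrable. ∎

**Proof of Proposition 2.** (a) Start from $\theta_{21}=\theta_{32}=0$, $\theta_{31}=1$ and $\theta_{43}=\gamma$. Then $X_2\sim\mathrm{Pois}(1)$ is independent of $(X_1,X_3)$. Put

$$F=e^{\theta_{41}X_1+\gamma X_3},\qquad \xi=\mathbb E[X_3F]/\mathbb EF .$$

We have $\xi=e^\gamma\,\mathbb E[e^{X_1}F]/\mathbb EF$. As $\theta_{41}\to\infty$, the law of $X_1$ tilted by $F$ escapes to infinity. We may therefore fix $\theta_{41}>0$ with $\mathbb EF\ge e$ and $\xi>\mathbb EX_3$. Next take $\theta_{42}$ so negative that $\mathbb E[X_2Y]<1$.

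The regression on $X_2$ then has a negative limiting slope. Its limiting mean $\mu^\circ$ satisfies $\mathbb E\mu^\circ\le\mathbb EY$. With an intercept this is an equality, and without one $\mathbb E\mu^\circ<1\le\mathbb EF/e\le\mathbb EY$. Hence

$$\delta=\xi\,\mathbb EY-\mathbb EX_3\,\mathbb E\mu^\circ>0 .$$

By (C), both $\delta>0$ and $\theta_{32}+\beta_2^\circ<0$ hold on a neighbourhood. On its part with $\theta_{21},\theta_{32}>0$, the variable $X_3$ is explosive, and the argument of Step 3 applies.

(b) Write $p=2k+2$. In $G_1$, replace nodes $3$ and $4$ by $k$ copies each, and join every copy of $3$ to every copy of $4$. Take the base point of Theorem 1(i), with these $k^2$ weights equal to zero, and perturb them to negative values. Steps 1–3 apply to each of the $k^2$ edges. At most $2k+1$ of the $(k+1)^2$ true edges remain w.h.p., which is a fraction less than $4/p$. ∎

### D Proof of Theorem 2

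**The ordering $(1,2,3,5,4)$.** Step 1 above applies with $X_5$ in place of $X_2$. The regression of $X_4$ on $X_5$ thus has a limiting slope that is negative and bounded away from zero near the base point. For $\beta$ near this slope,

$$\mathbb E[X_3e^{\beta X_5}]=\mathbb E\exp\big\{(e^{\theta_{32}}-1)e^{\theta_{21}X_1}-(1-e^{\beta})e^{\theta_{51}X_1}\big\}$$

is uniformly bounded, because $a'>a$. By (2), Proposition 1 applies with $t=3$ and $K=\{3,5\}$. W.h.p. the edge $5\to4$ survives level $0$, and $3\to4$ is deleted by the end of level $1$.

**The ordering $(1,2,3,4,5)$.** The parents of nodes $2,3,4$ are recovered by Theorem 1(ii). Every test of $1\to5$ rejects w.h.p. by Lemma B1(ii). The tests of $2\to5$ and $4\to5$ given $X_1$ accept w.h.p. by Lemma B2.

It remains to treat $3\to5$ given $X_1$, where the tested regressor is explosive. Fix $\varepsilon>0$ with $3\varepsilon<2q$. Write $\hat\mu_i=\nu_ie^{\hat\tau x_i}$ and $x^\circ=\max\{x_i:y_i\ge1\}$. Call an observation *large* if its value of $X_1$ is at least $k(1-\varepsilon)$. The following hold w.h.p.

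- All $\nu_i$ lie in $[n^{-\varepsilon},n^\varepsilon]$, since $\hat\beta$ is bounded and $\max_ix_{i1}=o_p(\log n)$.
- All $y_i$ are at most $n^\varepsilon$, since $X_5$ has moments of every order.
- At most $n^{2\varepsilon}$ observations are large, by Markov's inequality.
- Every other observation has $x_i\le x^\circ/n^3$.

For the last point, apply Lemma B4(a) with $r=1-\varepsilon/2$ and Lemma B4(b) with $r=1-\varepsilon$. Use also $h(1-\varepsilon/2)/h(1-\varepsilon)\to\infty$, and the fact that $X_5\ge1$ has conditional probability at least $1-1/e$.

Suppose that $\hat\tau>0$. We have $T/x_*\le2n^{3\varepsilon}$. At the largest $x_i$, the inequality $\hat\mu_i\le T/x_*$ gives $\hat\tau x_*=O(\log n)$. By Lemma B3(a),

$$Z^2\le(\hat\tau x_*)^2\,T/x_*=O(n^{3\varepsilon}\log^2n).$$

Suppose that $\hat\tau<0$. Then $x^\circ\le T=\sum_ix_i\hat\mu_i\le n^{1+\varepsilon}/|\hat\tau|$. Observations that are not large therefore have $|\hat\tau|x_i\le n^{\varepsilon-2}$. In the bound

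$$Z^2\le\sum_i\nu_i(\hat\tau x_i)^2e^{-|\hat\tau|x_i}$$

they contribute at most $1$ in total, and each large observation contributes at most $n^\varepsilon$. So $Z^2\le1+n^{3\varepsilon}$.

In both cases, and trivially if $\hat\tau=0$, we get $|Z|\le n^q$ w.h.p. ∎

### E Proof of Theorem 3

Take $a,w\in(0,M)$ and $0<b<c<w/3$, and set

$$\theta_{21}=a,\quad\theta_{32}=b,\quad\theta_{42}=c,\quad\theta_{52}=-w,\quad\theta_{53}=r\eta,\quad\theta_{54}=-\eta .$$

We choose $c$, then $r>0$, then $\eta>0$. Write $Y=X_5$, $\lambda_3=e^{bX_2}$, $\lambda_4=e^{cX_2}$ and $W=rX_3-X_4$.

**Step 1: choice of $c$ and $r$.** Define $\langle f,f'\rangle=\mathbb E[ff'e^{-wX_2}]$. The variables $1,X_1,\dots,X_4$ have finite norm. For $S=\{2\}$ or $\{1,2\}$, let $\mathbf U$ be the corresponding regressors. Let $Rf$ be the residual of $f$ after orthogonal projection on their span, and put $\Sigma_{jk}=\langle RX_j,RX_k\rangle$.

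We have $\Sigma_{33}>0$. Conditional independence given $(X_1,X_2)$ gives $\Sigma_{34}=\langle R\lambda_3,R\lambda_4\rangle$. At $c=b$ this is positive, since $e^{bX_2}$ is not affine in $(X_1,X_2)$. It is also continuous in $c$. Fix $c>b$ so that $\Sigma_{34}>0$ for both sets $S$. Then fix $r$ so large that

$$r\Sigma_{j3}-\Sigma_{j4}>0\qquad\text{for } j=3,4 \text{ and both } S .$$

**Step 2: choice of $\eta$.** Since $c>b$, the conditional mean

$$\mathbb E[e^{2W}\mid X_1,X_2]=\exp\{(e^{2r}-1)\lambda_3-(1-e^{-2})\lambda_4\}$$

is bounded, so $e^W$ has finite norm. For $0<\eta\le1$ we have $|e^{\eta W}-1|/\eta\le|W|+e^W$. By dominated convergence, for $f\in\{1,X_1,\dots,X_4\}$,

$$\mathbb E[fY]=\langle f,1\rangle+\eta\langle f,W\rangle+o(\eta). \tag{3}$$

At $\eta=0$ the regression on $S$ is correctly specified, with coefficient vector $\beta^0$. The maps $\beta\mapsto\mathbb E[fe^{\beta\cdot\mathbf U}]$ are smooth near $\beta^0$, with gradients $\langle f,\mathbf U\rangle$ at that point. By (F1), (3) and the inverse function theorem,

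$$\beta^\circ=\beta^0+\eta\,\langle\mathbf U,\mathbf U^\top\rangle^{-1}\langle\mathbf U,W\rangle+o(\eta).$$

It follows that, for $j=3,4$,

$$\delta_j:=\mathbb E[X_j(Y-e^{\beta^\circ\cdot\mathbf U})]=\eta\,(r\Sigma_{j3}-\Sigma_{j4})+o(\eta).$$

The fitted mean $e^{\theta_{52}X_2}$ has divergence

$$\Delta_2=\mathbb E[Y(\theta_{53}X_3+\theta_{54}X_4)]-\mathbb EY+\mathbb Ee^{\theta_{52}X_2}.$$

By (3), this tends to zero with $\eta$, whereas $\kappa_2$ does not depend on $\eta$. Fix $\eta$ so small that all weights lie in $(-M,M)$, that Appendix A applies, and that

$$\delta_3>0,\quad\delta_4>0,\quad\beta^\circ_2+\theta_{42}<0\quad\text{for both }S,\qquad\text{and}\qquad\Delta_2<\kappa_2. \tag{4}$$

**Step 3: openness.** Near the chosen $\theta$, and for $f$ as in (3), there is $C$ such that

$$\mathbb E[f^2\mu^2\mid X_1,X_2]\le C(1+X_1+X_2+\lambda_3+\lambda_4)^2e^{C\lambda_3-\lambda_4/C}\le C'(1+X_1^2).$$

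Here $\lambda_j$ denotes the rate of $X_j$, and we have used $\theta_{42}>\theta_{32}$ and $\theta_{54}<0$. Lemma B1(i) therefore applies to all regressions of $Y$.

The second moments of $fe^{\beta\cdot\mathbf U}$ are also locally bounded for $\beta$ near $\beta^\circ$, since $\beta_2^\circ+\theta_{42}<0$. By (C), $Q$ is jointly continuous in $(\theta,\beta)$ there, and strict concavity makes $\beta^\circ$ continuous in $\theta$. All quantities in (4) are thus continuous, and (4) holds on an open set.

**Step 4: the search.** By Lemma B1, (F3) and $\Delta_2<\kappa_2$, the value $\hat\ell_{\{2\}}$ exceeds each of $\hat\ell_\emptyset,\hat\ell_{\{1\}},\hat\ell_{\{3\}},\hat\ell_{\{4\}}$ by a positive multiple of $n$ w.h.p. So PKBIC first adds node $2$.

Both $X_3$ and $X_4$ are explosive by Lemma B4. By (4) and Proposition 1, their gains tend to zero whether the current set is $\{2\}$ or $\{1,2\}$. The forward phase ends at one of these two sets, and the backward phase adds nothing.

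For Or-PPGM, $\beta_2^\circ<0$ keeps $2\to5$ at level $0$. Proposition 1 then removes both edges by the end of level $1$. ∎

### F Proof of Theorem 4

(a) A node with an outgoing positive edge has no incoming positive edge, so its rate is at most one. By thinning, such nodes are jointly dominated by independent $\mathrm{Pois}(1)$ variables. Every rate is at most the exponential of a constant multiple of their sum. Hence all variables have moments of every order.

For every test, Lemma B1(i) applies, $T=O_p(n)$, and $x_*=o_p(n^\varepsilon)$ for every $\varepsilon>0$. If $|g|\ge cn$, Lemmas B1 and B3(a) give, w.h.p.,

$$|Z|\ge c'\sqrt n/x_*,\qquad D\ge c'n/x_* . \tag{5}$$

This proves the statement about $Z$.

Now let $S\subseteq pre(s)$ miss a parent, and put $K=S\cup pa(s)$. By (F3), $\hat\ell_K-\hat\ell_S\ge cn$ w.h.p. for some $c>0$. Concavity gives

$$\hat\ell_K-\hat\ell_S\le\sum_{j\in K\setminus S}\hat\beta_jg_j,$$

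where $g_j$ is the score of $X_j$ at the fit on $S$. As $\hat\beta$ is bounded, some $|g_j|$ is at least a positive multiple of $n$. By (5), the corresponding gain exceeds $\frac12\log n$. There are finitely many sets $S$, so w.h.p. the forward phase ends at a superset of $pa(s)$.

From any such superset, removing a parent costs at least a positive multiple of $n$, by (F3). Removing a non-parent costs $O_p(1)$, by Lemma B2. The backward phase therefore ends at $pa(s)$ w.h.p.

(b) In both situations all regressors have finite second moments. By Lemma B2, the required tests of absent edges accept w.h.p. It remains to consider true edges.

Suppose that all weights are negative, and fix the weights into the nodes preceding $s$. These nodes are dominated by independent $\mathrm{Pois}(1)$ variables, so all their exponential moments are finite. For $\theta_s\in\mathbb R^{pa(s)}$, the limit $\beta^*$ solves

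$$\mathbb E[\mathbf Ve^{\beta^*\cdot\mathbf V}]=\mathbb E[\mathbf Ve^{\theta_s\cdot\mathbf X_{pa(s)}}].$$

By the analytic implicit function theorem, $\beta_t^*$ is a real analytic function of $\theta_s$. It equals $\theta_{st}$ when the other coordinates of $\theta_s$ vanish. Its zero set is therefore null. Fubini's theorem and Lemma B1 complete the argument.

Finally, let $p\le3$, with no intercept. The only misspecified tests of true edges have $s=3$, $pa(3)=\{1,2\}$ and $K=\{t\}$. The quantity $\mathbb E[X_tY]$ is strictly increasing in $\theta_{3t}$ where it is finite. It thus differs from $\mathbb EX_t$ outside a null set.

Outside that set, $T/n\to\mathbb E[X_tY]\in(0,\infty]$ and $g=T-\sum_ix_i$, so $|g|/T$ is bounded away from zero w.h.p. Lemma B3(a) gives $|\hat\tau|\ge c/x_*$, and

$$Z^2=\hat\tau^2\sum_ix_i^2\hat\mu_i\ge\hat\tau^2T\ge c'n/x_*^2 .$$

Since $X_1$ and $X_2$ have moments of every order, this exceeds $n^{2q}$ w.h.p. ∎
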